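# The natural filtration of strong IDT subordinators: when does a path determine its driving noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mai and Scherer attach to a distribution function $F$ and a driftless Lévy subordinator $L$ the process $H_t=\int_0^\infty-\log F(\frac st-)\,\mathrm dL_s$. They show that if $L$ is compound Poisson and $F$ has a finite right end point $u_F$, then $H$ up to time $t$ carries the same information as $L$ up to time $u_Ft$. Assuming that there is no killing, we determine the subordinators to which this result extends. It holds for all $F$ of bounded support, subject to a growth condition at zero, if and only if the lower index of the tail of the Lévy measure is zero. Thus it extends to the gamma subordinator, but for each stable subordinator it fails for some smooth $F$. For compound Poisson $L$ with square-integrable jumps, we compute the filtration for every $F$. If $L$ is a Poisson process, an arbitrarily short initial piece of $H$ determines all of $L$ if and only if $-\log F(s)$ is not eventually a finite combination of functions $s^{-z}(\log s)^l$. This corrects the statement of Mai and Scherer on unbounded supports.

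**Keywords:** strong IDT process; subordinator; natural filtration; translation-invariant subspace; Fourier uniqueness; max-stable sequence.

**AMS Subject Classification:** 60G51; 60G25; 60G70; 30H10.

## 1 Introduction

Let $L$ be a driftless Lévy subordinator with Lévy measure $\nu\ne0$. Let $F$ be the distribution function of a non-negative random variable with finite positive mean and right end point $u_F\in(0,\infty]$. Mai and Scherer [13], following [2], study the non-decreasing process
$$H_t=\int_0^\infty f(s/t)\,\mathrm dL_s,\qquad f(s):=-\log F(s-).$$
It is *strongly infinitely divisible with respect to time* (strong IDT), and it directs an exchangeable max-stable sequence.

What separates $H$ from a Lévy process is that its past can contain information about its future. The central structural result of [13] quantifies this. For compound Poisson $L$ and $u_F<\infty$, [13, Lemma 2.11] states that the natural filtrations satisfy
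$$\mathcal F^H_t=\mathcal F^L_{u_Ft},\qquad t>0,\tag{1}$$
and [13, Lemma 2.16] asserts the same for $u_F=\infty$. Related and later work has treated series representations [9, 12], the larger class of min-infinitely divisible sequences [5], and simulation [4]. To our knowledge, (1) has not been revisited.

This article finds the range of validity of (1). The simulation algorithms of [13] do not depend on (1) and are not our subject. The contributions are as follows.

- **Section 3** treats $u_F<\infty$ and subordinators with infinitely many jumps. The deciding quantity is
$$\beta(L):=\liminf_{y\downarrow0}\frac{\log\big(1+\nu((y,\infty))\big)}{\log(1/y)}.$$
Identity (1) holds for all $F$ obeying a growth condition at zero if and only if $\beta(L)=0$. We also give a class of $F$ for which (1) holds for every admissible $L$.

  In logarithmic time, $H$ is a moving average. For Gaussian noise, invertibility of moving averages is the classical problem of canonical representations [7]. For Lévy noise, criteria based on linear spans are given in [17]. Our criterion instead depends on the small jumps of the noise. The counterexample borrows the mechanism behind Fourier uniqueness pairs [15, 16, 10]: a function whose Fourier transform has increasingly dense zeros is determined by its values on a discrete set.

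- **Section 4** treats compound Poisson $L$ with square-integrable jumps and arbitrary support. The $\sigma$-field $\mathcal F^H_t$ is generated by $L$ up to a time $a_Ft$ and a countable family of Mellin integrals of $L$. We show that [13, Lemma 2.16] is false as stated, and we prove its conclusion for light-tailed $F$. For Poisson $L$ we identify all exceptions.

- **Section 5** translates these results into statements about censored max-stable sequences.

Section 2 collects two tools, Section 6 concludes, and the longer proofs are in the Appendix.

## 2 Technical preliminaries

Throughout we assume that there is *no killing*, that is, $\nu(\{\infty\})=0$ and $F(s)>0$ for all $s>0$. We also assume that $(F,L)$ is *admissible*, which then means that $H_t<\infty$ almost surely; see [13, Lemmas 2.4 and 2.9]. The function $f$ is finite, non-increasing, left-continuous and integrable at infinity.

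All $\sigma$-fields are completed by null sets. The inclusion $\mathcal F^H_t\subset\mathcal F^L_{u_Ft}$ always holds. Replacing $L$ by $\{L_{ts}\}_{s\ge0}$ reduces each statement below to $t=1$. In the same way, a finite $u_F$ can be normalized to $1$. These changes preserve $\beta(L)$.

**Lemma 2.1 (Two measurability criteria)**
Let $X,W$ be random elements of Polish spaces. Then $X$ is $\sigma(W)$-measurable in each of the following cases.

(a) A conditionally independent copy $X'$ of $X$ given $W$ satisfies $X'=X$ almost surely.

(b) There are pairs $(X_n,W_n)$ such that $X_n$ is $\sigma(W_n)$-measurable and $\mathbb P\big((X_n,W_n)=(X,W)\big)\to1$.

**Proof.** In (a), the conditional law of $X$ is degenerate. In (b), write $X_n=\Phi_n(W_n)$ and note that $\Phi_n(W)\to X$ in probability. $\Box$

The second tool is a consequence of the Beurling–Lax theorem [11]. It belongs to the theory of cyclic vectors of Douglas, Shapiro and Shields [6], and we claim no novelty for it.

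**Lemma 2.2 (Spans of translates)**
Let $k$ be a real function with $e^{\delta w}k(w)\in L^2(0,\infty)$ for some $\delta>0$. Let $V$ be the closed span in complex $L^2(0,\infty)$ of the functions $k(\cdot+u)$, $u\ge0$, and suppose that $V\ne L^2(0,\infty)$. Then $V$ is the closed span of
$$L^2(0,a)\qquad\text{and}\qquad w^le^{-zw},\quad z\in Z,\ 0\le l<n(z).$$
Here $a\ge0$, the set $Z\subset\{\operatorname{Re}z\ge\delta/2\}$ has no finite accumulation point, and $n(z)\in\mathbb N$. These data are unique. Moreover, $Z=\emptyset$ if
$$\liminf_{u\to\infty}\frac1u\log\|k(\cdot+u)\|_2=-\infty.\tag{2}$$

**Proof.** See the Appendix. $\Box$

## 3 The case of bounded support

We use the following growth condition.

**(G)** There are $p\in(0,1]$ and $\gamma<1/p$ such that $\int_0^1y^p\,\nu(\mathrm dy)<\infty$ and $f(s)=O(s^{-\gamma})$ as $s\downarrow0$.

The integral is always finite for $p=1$. Hence (G) holds for every $L$ if $F(s)\ge\exp(-s^{-\gamma})$ near zero for some $\gamma<1$. For compound Poisson and gamma subordinators, every $\gamma$ is allowed.

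**Theorem 3.1 (Which subordinators can be filtered out?)**

(a) If $\beta(L)=0$, then (1) holds for every $F$ with $u_F<\infty$ that satisfies (G).

(b) If $\beta(L)>0$, there is an $F$ with $u_F=1$ and $F(0)>0$, infinitely differentiable on $(0,\infty)$, such that $\mathcal F^H_t\subsetneq\mathcal F^L_t$ for every $t>0$.

Consequently, (1) holds for all $F$ of bounded support satisfying (G) if and only if $\beta(L)=0$.

**Proof.** See the Appendix. $\Box$

**Example 3.2 (Both sides of the criterion)**
Compound Poisson, gamma and Dickman subordinators have $\beta(L)=0$. Stable and tempered stable subordinators of index $\alpha\in(0,1)$ have $\beta(L)=\alpha$.

The argument in [13] recovers the jumps of $L$ one after another, starting with the first. When $\nu$ is infinite there is no first jump, and part (b) shows that this is a real obstruction. In its proof we move one jump and compensate by moving infinitely many others, so that the observed path of $H$ does not change.

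The distribution function in (b) is flat at $u_F$. A singularity of finite order at $u_F$ prevents such a compensation.

**Lemma 3.3 (A class of $F$ that works for every $L$)**
Let $u_F<\infty$ and $k(w):=f(u_Fe^{-w})$, $w\in\mathbb R$. Suppose that for some $n\ge1$ the $n$-th distributional derivative of $k$ is a signed Radon measure $\mu$ with $\mu(\{0\})\ne0$ and
$$|\mu|([w-1,w])\le C\,(1+k(w)),\qquad w\ge0.$$
Then (1) holds for every $L$ such that $(F,L)$ is admissible.

**Proof.** See the Appendix. $\Box$

With $n=1$, this covers every $F$ with an atom at $u_F$. With $n=2$, it covers the two families $F(x)=\min\{x,1\}$ and $F(x)=\min\{e^{x-1},1\}$ of [2].

## 4 The case of arbitrary support

In this section $L$ is compound Poisson with square-integrable jumps, so every $F$ is admissible [13, Example 2.5]. For $\operatorname{Re}z>1/2$ and $l\in\mathbb N_0$, the limit
$$M_{z,l}:=\lim_{R\to\infty}\Big(\int_0^Rs^{-z}(\log s)^l\,\mathrm dL_s-\mathbb E[L_1]\int_1^Rs^{-z}(\log s)^l\,\mathrm ds\Big)$$
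exists in probability.

We say that $F$ has a *tail of finite rank* if, for some $a\ge0$,
$$f(s)=\sum_{z\in Z}p_z(\log s)\,s^{-z},\qquad s>a,\tag{3}$$
with a finite set $Z\subset\mathbb C$ and non-zero polynomials $p_z$. Bounded support is the case $Z=\emptyset$.

**Theorem 4.1 (The natural filtration of $H$)**
For every $F$ there are a number $a_F\in[0,\infty]$, a set $Z_F\subset\{\operatorname{Re}z\ge5/8\}$ without finite accumulation points, and multiplicities $n(z)\in\mathbb N$ with the following property. For every compound Poisson $L$ with square-integrable jumps and every $t>0$,
$$\mathcal F^H_t=\mathcal F^L_{a_Ft}\vee\sigma\big(M_{z,l}:z\in Z_F,\ 0\le l<n(z)\big).\tag{4}$$
Furthermore:

(a) $F$ has a tail of finite rank if and only if $a_F<\infty$ and $Z_F$ is finite. In that case $a_F$ is the least $a$ in (3), $Z_F=Z$, and $n(z)=1+\deg p_z$. In addition, $\mathcal F^L_v\not\subset\mathcal F^H_t$ for all $v>a_Ft$.

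(b) If $\liminf_{s\to\infty}\log(1-F(s))/\log s=-\infty$, then $a_F=u_F$ and $Z_F=\emptyset$, so that (1) holds.

**Proof.** See the Appendix. $\Box$

For $u_F<\infty$ the moment assumption can be dropped: delete the jumps larger than $n$ and apply Lemma 2.1(b). This recovers [13, Lemma 2.11].

**Example 4.2 (Unbounded support is not enough)**
According to [13, Lemma 2.16], $u_F=\infty$ implies $\mathcal F^H_t=\mathcal F^H_\infty=\mathcal F^L_\infty$. By Theorem 4.1(a), each of these equalities can fail. Put $M:=\int_0^\infty s^{-2}\,\mathrm dL_s$.

- For the Fréchet kernel $f(s)=s^{-2}$ we have $H_t=Mt^2$, as in [13, Example 2.10]. Hence $\mathcal F^H_\infty=\sigma(M)\ne\mathcal F^L_\infty$.
- For $f(s)=s^{-2}+\mathbf 1_{\{s\le1\}}$ we have $H_t=Mt^2+L_t$. Here $\mathcal F^H_t=\mathcal F^L_t\vee\sigma(M)$ is strictly increasing in $t$.

The proof in [13] truncates $F$ and passes to the limit. The gap is that measurability with respect to the truncated processes does not imply measurability with respect to $H$.

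For Poisson $L$, tails of finite rank are the only exceptions.

**Theorem 4.3 (Complete answer for a Poisson process)**
Let $L$ be a Poisson process and $t>0$. Then $\mathcal F^H_t=\mathcal F^L_\infty$ if and only if $F$ does not have a tail of finite rank.

**Proof.** See the Appendix. $\Box$

**Example 4.4 (Random jump sizes allow further exceptions)**
Let $f(s)=e^{-2\lceil\log s\rceil}$, which is not of the form (3), and let $L$ have exponential jumps. Replacing a jump of size $y$ at time $s$ by a jump of size $e^2y$ at time $es$ leaves $H$ unchanged. On the event that $L$ has exactly one jump in $(0,1]$, apply this replacement to that jump. The law of the resulting process is absolutely continuous with respect to the law of $L$. Hence $\mathcal F^H_\infty\ne\mathcal F^L_\infty$.

## 5 Application: Censored max-stable sequences

Let $\epsilon_1,\epsilon_2,\dots$ be iid unit exponentials, independent of $L$, and put $Y_j:=\inf\{s>0:H_s>\epsilon_j\}$. The sequence $\{1/Y_j\}_{j\ge1}$ is exchangeable and max-stable [13, Section 3]. Recording only its exceedances over the level $1/t$ amounts to observing $\{\min\{Y_j,t\}\}_{j\ge1}$.

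**Lemma 5.1 (Information in the exceedances)**
The tail $\sigma$-field of $\{\min\{Y_j,t\}\}_{j\ge1}$ equals $\mathcal F^H_t$.

**Proof.** Given $H$, the $Y_j$ are iid with distribution function $1-e^{-H_s}$. The tail $\sigma$-field of an exchangeable sequence is generated by its directing measure [1, Corollary 3.12], so here it equals $\sigma(H_s:s<t)$. Finally, $H_{t-}=H_t$ almost surely, because $\mathbb E[e^{-H_s}]=\mathbb E[e^{-H_1}]^s$ is continuous in $s$. $\Box$

Up to normalization, the pairs with Poisson $L$ and the iid case form the extreme points of the simplex of exchangeable max-stable laws [12]. For such pairs without killing, Theorems 4.1 and 4.3 give a dichotomy. If $F$ has a tail of finite rank, the tail $\sigma$-field is generated by the Poisson points up to time $a_Ft$ and finitely many further random variables. Otherwise, the exceedances over any level, however high, determine the whole Poisson process.

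## 6 Conclusion

For bounded support and under (G), the index $\beta(L)$ decides whether the driving subordinator can always be recovered from $H$. For compound Poisson $L$ with square-integrable jumps, (4) replaces (1) for all $F$, and for Poisson $L$ it reduces to an explicit dichotomy. We have not treated killing, or infinite Lévy measures combined with unbounded support. We also do not know whether (G) can be removed from Theorem 3.1(a).

## Appendix: Proofs

We write $\hat\psi(z)=\int_0^\infty e^{-zw}\psi(w)\,\mathrm dw$, and $\mathcal H^2$ for the Hardy space of the right half-plane. Lax's theorem [11] states that the Laplace transform maps every non-zero closed subspace of $L^2(0,\infty)$ that is invariant under right translations onto $\Theta\mathcal H^2$. The function $\Theta$ is inner and unique up to a constant factor. We also use the standard factorization theory of $\mathcal H^2$.

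**Proof of Lemma 2.2.**
Extend $k$ by zero, and for $\psi\in L^2(0,\infty)$ put $c_\psi(u):=\int_0^\infty k(w+u)\psi(w)\,\mathrm dw$. Since $k$ is real, $V^\perp$ consists of the $\psi$ with $c_\psi=0$ on $[0,\infty)$. This space is non-zero and invariant under right translations, so its transform is $\Theta\mathcal H^2$. Factor $\Theta=e^{-az}BS$, where $B$ is a Blaschke product and $S$ is the singular inner function of a measure on $i\mathbb R$.

The function $A(z):=\int_0^\infty k(w)e^{zw}\,\mathrm dw$ is bounded and analytic on $\{\operatorname{Re}z\le\delta/2\}$. On $i\mathbb R$ we have $\int c_\psi(u)e^{zu}\,\mathrm du=A\hat\psi$ in the $L^2$ sense. Hence $\psi\in V^\perp$ if and only if $A\hat\psi$ is the boundary function of an element of $\mathcal H^2$.

Let $G\in\mathcal H^2$ have boundary function $A\Theta/(1+z)$. By boundary uniqueness,
$$G=A\Theta/(1+z)\quad\text{in the strip }\Sigma:=\{0<\operatorname{Re}z<\delta/2\}.$$
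Suppose that an inner divisor $I$ of $\Theta$ satisfies $G/I\in\mathcal H^2$. Then $\Theta/((1+z)I)\in\Theta\mathcal H^2$. So $I$ divides the outer function $1/(1+z)$ and is constant. We use this twice.

First, a zero of $B$ in $\Sigma$ would be a zero of $G$, and its Blaschke factor would be such a divisor. So $B$ has no zero in $\Sigma$.

Second, $|G/S|\le C/|1+z|$ in $\Sigma$. The function $S(\delta/4+z)$ is outer, by the semigroup property of the Poisson kernel. Thus $(G/S)(\delta/4+z)$ lies in the Smirnov class and has square-integrable boundary values, so it belongs to $\mathcal H^2$. Together with the bound in $\Sigma$, this gives $G/S\in\mathcal H^2$. So $S$ is constant.

Let $Z$ be the zero set of $B$, with multiplicities $n(z)$. Then $V^\perp$ consists of the $\psi$ that vanish on $(0,a)$ and whose transform vanishes on $Z$ with these multiplicities. This is the asserted description of $V$. Uniqueness follows from the uniqueness of $\Theta$.

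Finally, let $z_0\in Z$ and $\hat\psi:=\Theta/(z-z_0)$, so that $\psi\in L^2\setminus V^\perp$. For $u\ge0$, the transform of $\psi(\cdot-u)-e^{-z_0u}\psi$ is
$$\Theta(z)\,\frac{e^{-uz}-e^{-uz_0}}{z-z_0}\in\Theta\mathcal H^2.$$
Hence $c_\psi(u)=e^{-z_0u}c_\psi(0)$, and $c_\psi(0)\ne0$ because $\psi\notin V^\perp$. The Cauchy–Schwarz inequality gives $\|k(\cdot+u)\|_2\,\|\psi\|_2\ge|c_\psi(0)|\,e^{-u\operatorname{Re}z_0}$, which contradicts (2). $\Box$

**Proof of Theorem 3.1(a).**
Let $t=u_F=1$. Let $L'$ be a conditionally independent copy of $L$ given $\mathcal F^H_1$, and put $D:=L-L'$. The process $L'$ has the law of $L$ and produces the same path of $H$ on $[0,1]$. By Lemma 2.1(a), it suffices to show that $D=0$ on $[0,1]$.

*Step 1: the size of $D$ near zero.* We have $L_s^p\le\sum_{r\le s}(\Delta L_r)^p$. By (G) the right-hand side is a driftless subordinator, so it is $o(s)$ almost surely as $s\downarrow0$ [3, Proposition III.8]. Hence, with a finite random constant $C$,
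$$L_s+L'_s\le Cs^{1/p},\qquad s\le1.\tag{5}$$

Since $\beta(L)=0$, we can choose $y_n\in(0,1)$ with $\nu((y_n,\infty))\le y_n^{-1/n}$ and $s_n:=y_n^{2/n}\le2^{-n}$. The probability that $L$ has a jump larger than $y_n$ in $[0,s_n]$ is at most $s_n^{1/2}$. By Doob's inequality, the compensated sum of the other jumps exceeds $y_n^{1/2}$ in absolute value somewhere on $[0,s_n]$ with probability at most
$$\frac{s_n}{y_n}\int_{(0,y_n]}y^2\,\nu(\mathrm dy)\le s_n\int_{(0,1]}y\,\nu(\mathrm dy).$$
Both bounds are summable. They also apply to $L'$, and the compensators cancel in $D$. By the Borel–Cantelli lemma, almost surely for all large $n$,
$$\sup_{s\le s_n}|D_s|\le2y_n^{1/2}=2s_n^{n/4}.\tag{6}$$

*Step 2: a convolution equation.* Fix $\kappa\in(\gamma,1/p)$ and put
$$k(w):=e^{\kappa w}D_{e^{-w}},\qquad\psi(w):=e^{-\kappa w}f(e^{-w}),\qquad w>0.$$
Then $\psi\in L^2$ is strictly positive, and $k$ decays exponentially by (5).

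Choose $\theta\in(0,1)$ with $(1-\theta)/p>\kappa$. Applying (6) to $|D|^\theta$ and (5) to $|D|^{1-\theta}$, we obtain
$$\|k(\cdot-\log s_n)\|_2^2=\int_0^{s_n}s^{-2\kappa-1}D_s^2\,\mathrm ds\le C's_n^{\theta n/2}.$$
So $k$ satisfies (2).

Tonelli's theorem gives
$$\int_0^rH_x\,\frac{\mathrm dx}x=\int_0^rL_s\,f(s/r)\,\frac{\mathrm ds}s,\qquad r\le1,$$
which is finite by (5) and (G). The same holds with $L'$ in place of $L$. Subtracting and setting $r=e^{-u}$ yields
$$\int_0^\infty k(w+u)\psi(w)\,\mathrm dw=0,\qquad u\ge0.$$
Thus $\psi\in V^\perp$, and Lemma 2.2 gives $V=L^2(0,a)$. Since $\psi>0$, we must have $a=0$, so $k=0$ almost everywhere. By right-continuity $D=0$ on $[0,1)$. Almost surely neither process jumps at time $1$. $\Box$

**Proof of Theorem 3.1(b).**
Fix $b\in(0,\beta(L))$ and put $c:=4/b+3$. The function $F$ will depend only on $c$, so it suffices to treat $t=1$. Constants $C$ depend only on $c$.

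*Step 1: construction of $F$.* Let $\Xi:=\{\pm n^{2/3}:n\in\mathbb N\}$ and $z_\xi:=c+i\xi$. We construct a bounded, continuous, integrable function $m$, zero on $(-\infty,0]$ and positive on $(0,\infty)$, such that for some $\xi_0$
$$\hat m(z_\xi)=0\qquad\text{for all }\xi\in\Xi\text{ with }|\xi|\ge\xi_0.\tag{7}$$

Since $\sum_{\xi\in\Xi}\xi^{-2}<\infty$, the points $z_\xi$ satisfy the Blaschke condition in $\{\operatorname{Re}z>-1\}$. Let $B_\xi$ be the Blaschke product of this half-plane with zeros $z_\eta$, $\eta\in\Xi\setminus\{\xi\}$. Then
$$-2\log|B_\xi(z_\xi)|=\sum_{\eta\ne\xi}\log\Big(1+\frac{4(c+1)^2}{(\xi-\eta)^2}\Big)\le C|\xi|^{1/2}.\tag{8}$$
Indeed, the points with $|\eta|\le2|\xi|$ are at least $\delta:=|\xi|^{-1/2}/3$ apart, so they contribute at most
$$2\int_0^\infty\log\Big(1+\frac{4(c+1)^2}{\delta^2x^2}\Big)\mathrm dx=\frac{4\pi(c+1)}\delta.$$
The remaining points contribute at most $C\sum\eta^{-2}$.

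Let $m_0$ be the positive stable density with $\hat m_0(z)=\exp(-z^{3/4})$. It is continuous on $\mathbb R$, positive on $(0,\infty)$, and of order $w^{-7/4}$ at infinity. Also $|\hat m_0(z_\xi)|\le\exp(-\cos(3\pi/8)\,|\xi|^{3/4})$. Define
$$R(z):=\sum_{\xi\in\Xi,\ |\xi|\ge\xi_0}\hat m_0(z_\xi)\,e^{z_\xi-z}\Big(\frac{z_\xi+2}{z+2}\Big)^2\frac{B_\xi(z)}{B_\xi(z_\xi)}.$$
Then $R(z_\xi)=\hat m_0(z_\xi)$ for $|\xi|\ge\xi_0$. By (8),
$$|R(z)|\le\varepsilon_0\,|e^{-z}|\,|z+2|^{-2},\qquad\operatorname{Re}z>-1,$$
where $\varepsilon_0\to0$ as $\xi_0\to\infty$.

Laplace inversion gives $R=\hat m_1$ with a continuous function $m_1$. Moving the line of integration to the right shows that $m_1=0$ on $(-\infty,1]$. Moving it to the left shows that $|m_1(w)|\le\varepsilon_0e^{1-w}$. For large $\xi_0$, the function $m:=m_0-\operatorname{Re}m_1$ is therefore positive on $(0,\infty)$. It satisfies (7) because $\Xi$ is symmetric.

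Set
$$f(s):=\int_{-\infty}^{\log(1/s)}m(w)\,\mathrm dw,\qquad F:=e^{-f}.$$
Then $u_F=1$ and $f$ is bounded. Thus $F(0)>0$ and $(F,L)$ is admissible.

*Step 2: a derivative bound.* Let $E$ be the real linear span of the functions
$$\varphi_r(s):=-\frac{\mathrm d}{\mathrm ds}f(s/r)=\frac{m(\log(r/s))}s,\qquad s\in(0,1],$$
where $r\in(0,1]$. Equip $E$ with the norm $\|\varphi\|^2:=\int_0^1s^{2c}\varphi(s)^2\,\mathrm ds$. We claim that
$$|\varphi(s)|+s\,|\varphi'(s)|\le Cs^{-c-1}\|\varphi\|,\qquad\varphi\in E.\tag{9}$$

Put $\psi(w):=e^{-(c+1)w}\varphi(e^{-w})$ for $w\ge0$, and $\psi(w):=0$ for $w<0$. This is a linear combination of functions $e^{-cw}m(w-u)$ with $u\ge0$. So $\xi\mapsto\hat\psi(i\xi)$ vanishes at all points $\xi$ in (7). Since $\|\varphi\|^2=\int e^w\psi(w)^2\,\mathrm dw$, this transform and its sixth derivative are bounded by
$$\int_0^\infty(1+w)^6|\psi(w)|\,\mathrm dw\le C\|\varphi\|.$$

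Every real $\xi$ of large modulus has six of these zeros within distance $C|\xi|^{-1/2}$. The remainder formula of Lagrange interpolation, applied to real and imaginary parts, gives
$$|\hat\psi(i\xi)|\le C(1+|\xi|)^{-3}\|\varphi\|,\qquad\xi\in\mathbb R.$$
This way of deriving decay from dense zeros is used in [16]. Fourier inversion now gives $|\psi|+|\psi'|\le C\|\varphi\|$, which is (9). Replacing six by larger integers shows that $m$, and hence $F$, is infinitely differentiable.

*Step 3: a sampling inequality.* Let $N\in\mathbb N$. For $i\ge N$, put $g_i:=N/i$ and $I_i:=(g_{i+1},g_i]$. These cells partition $(0,1]$ and have lengths $\ell_i\le g_i^2/N$. Define
$$\omega_i:=g_i^c\sqrt{\ell_i},\qquad d_i(\varphi):=\ell_i\sup_{I_i}|\varphi'|,\qquad U\varphi:=\big(\omega_i\varphi(g_i)\big)_{i\ge N}.$$
By (9), $\omega_id_i(\varphi)\le C\sqrt{\ell_i}\,\|\varphi\|/N$. Fix $N$ so large that
$$\Big(\sum_i\omega_i^2d_i(\varphi)^2\Big)^{1/2}\le\tfrac14\|\varphi\|,\qquad\varphi\in E.\tag{10}$$
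On $I_i$ we have $|\varphi(s)-\varphi(g_i)|\le d_i(\varphi)$ and $g_i/2\le s\le g_i$. Hence
$$\tfrac34\|\varphi\|\le\|U\varphi\|_{\ell^2}\le(2^c+1)\|\varphi\|.$$
The Riesz representation theorem on the closure of $UE$ yields a linear map $Q:E^*\to\ell^2$ with $\|Q\|\le2$ and
$$\Lambda(\varphi)=\langle Q\Lambda,U\varphi\rangle,\qquad\Lambda\in E^*,\ \varphi\in E.\tag{11}$$

*Step 4: the jumps to be moved.* Realize the jumps of $L$ in each cell by first drawing their sizes in non-increasing order and then attaching iid uniform times. There are infinitely many in each cell. Let $(\tau_i,y_i)$ be the time and size of the first jump in the list of $I_i$. Let $(\tau_*,y_*)$ be the second jump in the list of $I_N$.

For small $y$ we have $\nu((y,\infty))\ge y^{-b}$. Hence $\mathbb P(y_i\le\ell_i^{2/b})\le e^{-1/\ell_i}$ for large $i$. By the Borel–Cantelli lemma, almost surely
$$\alpha_i:=\frac{\omega_i}{y_i\ell_i}=O(i^{-c+1+4/b})=O(i^{-2}).$$

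Condition on all sizes and on all times except $\tau_*$ and the $\tau_i$. Write $\tau_i=g_{i+1}+\ell_ix_i$ and $\tau_*=g_{N+1}+\ell_Nx_*$. Then $x=(x_*,x_N,x_{N+1},\dots)$ has the uniform product law $P$ on a countable product $\Omega$ of unit intervals. We write $L(x)$ and $H(x)$ for the resulting paths on $[0,1]$.

Choose $\rho>0$ with $\rho\sum_i\alpha_i\le1/4$, and let
$$K:=\{x\in\Omega:x_*\le1/2,\ \rho\alpha_i\le x_i\le1-\rho\alpha_i\text{ for all }i\}.$$
Then $P(K)>0$.

*Step 5: moving the jumps without changing $H$.* Let $\varepsilon\in(0,1/2]$. For $x\in K$ and $q\in\ell^2$ with $\|q\|\le\rho$, define
$$\Lambda_{x,q}(\varphi):=y_*\int_{\tau_*}^{\tau_*+\varepsilon\ell_N}\varphi(s)\,\mathrm ds+\sum_iy_i\int_{\tau_i}^{\tau_i+\ell_i\alpha_iq_i}\big(\varphi(s)-\varphi(g_i)\big)\,\mathrm ds.$$
Each range of integration lies in the closure of its cell.

Recall that $y_i\ell_i\alpha_i=\omega_i$. Changing $q$ to $q'$ alters the $i$-th summand by at most $\omega_id_i(\varphi)\,|q_i-q_i'|$. Changing $x$ to $x'$ alters it by at most $\omega_id_i(\varphi)\,|q_i|\,|x_i-x_i'|$. By (9), the first term has norm $O(\varepsilon)$ and Lipschitz constant $O(\varepsilon)$ in $x_*$. For sufficiently small $\varepsilon$, (10) therefore gives
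$$\|\Lambda_{x,0}\|\le\frac\rho4,\qquad\|\Lambda_{x,q}-\Lambda_{x,q'}\|\le\frac14\|q-q'\|,\qquad\|\Lambda_{x,q}-\Lambda_{x',q}\|\le\frac\rho2\|x-x'\|_\infty.$$

So $q\mapsto-Q\Lambda_{x,q}$ maps the ball of radius $\rho$ into itself and is a contraction with constant $1/2$. Its fixed point $q(x)$ is measurable in $x$, being the limit of the iterates, and it satisfies
$$\|q(x)-q(x')\|\le2\rho\,\|x-x'\|_\infty.\tag{12}$$

Define $T:K\to\Omega$ by
$$(Tx)_*:=x_*+\varepsilon,\qquad(Tx)_i:=x_i+\alpha_iq_i(x).$$
By the definition of $\varphi_r$ and by (11),
$$H_r(x)-H_r(Tx)=\Lambda_{x,q(x)}(\varphi_r)+\langle q(x),U\varphi_r\rangle=0,\qquad0<r\le1.\tag{13}$$

*Step 6: preimages of null sets under $T$ are null.* Let $T_n$ act like $T$ on $x_*,x_N,\dots,x_n$ and leave the other coordinates fixed. Freeze those other coordinates. By (12), $T_n$ is then the identity plus a contraction on a finite-dimensional box, so it is Lipschitz and injective.

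Almost everywhere its Jacobian matrix is $\mathrm{Id}+A$. Row $*$ of $A$ is zero, and row $i$ has absolute sum at most $2\rho\alpha_i$. Ostrowski's inequality [14] states that a strictly diagonally dominant matrix $(a_{ij})$ satisfies $|\det(a_{ij})|\ge\prod_i\big(|a_{ii}|-\sum_{j\ne i}|a_{ij}|\big)$. Hence
$$|\det(\mathrm{Id}+A)|\ge\prod_i(1-2\rho\alpha_i)\ge\tfrac12.$$
A change of variables and Fubini's theorem give
$$\int_KG(T_nx)\,P(\mathrm dx)\le2\int_\Omega G\,\mathrm dP$$
for every continuous $G\ge0$ on the compact metrizable space $\Omega$. Since $T_nx\to Tx$ in the product topology, the same inequality holds for $T$. So the image of $P|_K$ under $T$ is at most $2P$.

*Step 7: conclusion.* Suppose that $\mathcal F^H_1=\mathcal F^L_1$. Then there is a measurable $\Phi$ such that, for almost every value of the conditioning variables, $L(x)=\Phi(H(x))$ for $P$-almost all $x$. Step 6 and (13) imply
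$$L(Tx)=\Phi(H(Tx))=\Phi(H(x))=L(x)$$
for almost all $x\in K$. But $L(Tx)$ jumps at time $\tau_*+\varepsilon\ell_N$, and for almost all $x$ the path $L(x)$ does not. This contradicts $P(K)>0$. $\Box$

**Proof of Lemma 3.3.**
Let $t=u_F=1$, and let $L'$ be a conditionally independent copy of $L$ given $\mathcal F^H_1$. Consider the purely atomic signed measure
$$\eta:=\sum_{0<s<1}(\Delta L_s-\Delta L'_s)\,\delta_{\log s}.$$
Then $k*\eta=0$ on $(-\infty,0)$. For $u\le0$, the assumption on $\mu$ gives
$$(|\mu|*|\eta|)([u-1,u])\le C(L_1+L_1'+2H_1)<\infty.$$
We may thus differentiate term by term in the sense of distributions. It follows that the Radon measure $\mu*\eta$ vanishes on $(-\infty,0)$.

Let $\Gamma$ be the countable group generated by the atoms of $\mu$. Almost surely, no two logarithmic jump times of $L$ lie in the same coset of $\Gamma$, and the same is true for $L'$. Each coset therefore contains at most two atoms of $\eta$.

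If $\eta\ne0$, let $v$ be the smallest atom in some coset. Since $\mu$ is supported on $[0,\infty)$,
$$(\mu*\eta)(\{v\})=\mu(\{0\})\,\eta(\{v\})\ne0,$$
a contradiction. So $\eta=0$, and Lemma 2.1(a) applies. $\Box$

**Proof of Theorem 4.1.**
*Step 1: definition of $a_F$ and $Z_F$.* For $\varepsilon>0$, let $V_\varepsilon$ be the closed span in $L^2((\varepsilon,\infty),\mathrm ds)$ of the functions $f(\cdot/r)$, $0<r\le1$. The unitary map $\varphi\mapsto(\varepsilon e^w)^{1/2}\varphi(\varepsilon e^w)$ turns them into multiples of the translates $k(\cdot+u)$, $u\ge0$, of a single function $k$. Since $f(s)=O(1/s)$ at infinity, $k(w)=O(e^{-w/2})$. So Lemma 2.2 applies with $\delta=1/4$.

If $V_\varepsilon=L^2(\varepsilon,\infty)$ for arbitrarily small $\varepsilon$, put $a_F:=\infty$ and $Z_F:=\emptyset$. Otherwise, for all small $\varepsilon$, the space $V_\varepsilon$ is the closed span of
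$$L^2(\varepsilon,a_\varepsilon)\qquad\text{and}\qquad s^{-z}(\log s)^l,\quad z\in Z_\varepsilon,\ 0\le l<n_\varepsilon(z),$$
where $a_\varepsilon\ge\varepsilon$ and $\operatorname{Re}z\ge1/2+1/8$.

For small $\varepsilon<\varepsilon'$, the space $V_{\varepsilon'}$ is the closure of the restrictions of the elements of $V_\varepsilon$. By uniqueness in Lemma 2.2, the set $Z_F:=Z_\varepsilon$ and its multiplicities do not depend on $\varepsilon$, and $a_{\varepsilon'}=\max\{\varepsilon',a_\varepsilon\}$. Thus $a_\varepsilon=\max\{\varepsilon,a_F\}$ with $a_F:=\lim_{\varepsilon\downarrow0}a_\varepsilon$.

*Step 2: proof of (4).* A linear time change acts on the $M_{z,l}$, $l<n(z)$, by an invertible affine map, so we may take $t=1$. Let $L^\varepsilon$ be $L$ with the jumps in $(0,\varepsilon]$ deleted, and define $H^\varepsilon$ and $M^\varepsilon_{z,l}$ from $L^\varepsilon$.

The compensated integral
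$$\mathcal I(\varphi):=\int_\varepsilon^\infty\varphi(s)\,(\mathrm dL_s-\mathbb E[L_1]\,\mathrm ds)$$
is a multiple of an isometry on $L^2(\varepsilon,\infty)$. Moreover, $H^\varepsilon_r$ and $\mathcal I(f(\cdot/r))$ differ by a constant. By Step 1, along a sequence $\varepsilon\downarrow0$,
$$\sigma(H^\varepsilon_r:r\le1)=\sigma(\mathcal I(\varphi):\varphi\in V_\varepsilon)=\mathcal F^{L^\varepsilon}_{a_F}\vee\sigma\big(M^\varepsilon_{z,l}:z\in Z_F,\ l<n(z)\big).$$
Since $\mathbb P(L^\varepsilon=L)\to1$, Lemma 2.1(b), applied in both directions, gives (4).

*Step 3: proof of (a).* If $a_F<\infty$ and $Z_F$ is finite, then $f\in V_\varepsilon$ yields (3) with $a=a_F$. This holds almost everywhere, and hence everywhere by left-continuity.

Conversely, assume (3). The restrictions of the elements of $V_\varepsilon$ to $(\max\{a,\varepsilon\},\infty)$ form the span of the dilates of the right-hand side of (3). This is the finite-dimensional space with basis $s^{-z}(\log s)^l$, $z\in Z$, $l\le\deg p_z$. Hence $a_F\le a$, $Z_F=Z$ and $n(z)=1+\deg p_z$.

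Now let $v>a_Ft$ and $d:=\sum_zn(z)$. With positive probability, $L$ has exactly $2d+1$ jumps in $(a_Ft,v)$. On this event, condition on all jump sizes and on all other jump times. The ordered vector of the $2d+1$ remaining times is uniform on an open simplex. The vector $(M_{z,l})$ is a smooth function of it with values in $\mathbb R^{2d}$.

Such a function is not injective on any set of full measure. To see this, apply the constant rank theorem near a point of maximal rank, and then Fubini's theorem. By (4), $\mathcal F^L_v\not\subset\mathcal F^H_t$.

*Step 4: proof of (b).* For large $s$,
$$\int_{2s}^\infty f^2\le f(2s)\int_1^\infty f\le C\,(1-F(s)).$$
So the function $k$ of Step 1 satisfies (2), and $Z_F=\emptyset$. By (a), $a_F$ is then finite if and only if $u_F$ is finite, and in that case they agree. $\Box$

**Proof of Theorem 4.3.**
By Theorem 4.1, it remains to show that $\mathcal G:=\sigma(M_{z,0}:z\in Z_F)$ equals $\mathcal F^L_\infty$ when $Z_F$ is infinite. Let $\lambda$ be the intensity of $L$ and $\tau_1<\tau_2<\cdots$ its jump times. Choose $z_j\in Z_F$ with $|z_j|\to\infty$ and $\operatorname{Re}z_j\to\gamma\in[5/8,\infty]$.

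*Case $\gamma=\infty$.* For large $j$, the sum $\sum_i\tau_i^{-z_j}$ differs from $M_{z_j,0}$ by a constant. Almost surely
$$\Big|\sum_i\tau_i^{-z_j}\Big|^{-1/\operatorname{Re}z_j}\longrightarrow\tau_1.$$
So $\tau_1$ is $\mathcal G$-measurable. Subtract its term and repeat.

*Case $\gamma<\infty$.* Here $|\operatorname{Im}z_j|\to\infty$. We use the product of Bessel functions familiar from the value distribution of Dirichlet series [8]. Put
$$J_0(x):=\frac1{2\pi}\int_0^{2\pi}e^{ix\cos\phi}\,\mathrm d\phi,\qquad\Pi(\theta):=\prod_iJ_0(\theta\tau_i^{-\gamma}).$$
The product converges locally uniformly because $\sum_i\tau_i^{-2\gamma}<\infty$. We claim that, for each real $\theta$,
$$\exp(i\theta\operatorname{Re}M_{z_j,0})\longrightarrow\Pi(\theta)\quad\text{weakly in }L^2(\mathcal F^L_\infty).\tag{14}$$

It suffices to test against bounded $\mathcal F^L_{R_0}$-measurable variables $G$, with $R_0\ge1$ arbitrary. For $R\ge R_0$, write
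$$M_{z_j,0}=\sum_{\tau_i\le R}\tau_i^{-z_j}-\lambda\int_1^Rs^{-z_j}\,\mathrm ds+E_{j,R}.$$
The remainder satisfies $\mathbb E|E_{j,R}|^2\le\lambda\int_R^\infty s^{-5/4}\,\mathrm ds$, uniformly in $j$. For fixed $R$, the deterministic integral tends to zero as $j\to\infty$.

Given $L_R=n$, the vector $(\log\tau_1,\dots,\log\tau_n)$ has a density. By the Riemann–Lebesgue lemma, every non-trivial character of the phases $(\operatorname{Im}z_j\,\log\tau_i)_{i\le n}$ tends weakly to zero. Approximating by Fejér sums in these phases and using dominated convergence, we obtain
$$\mathbb E\Big[G\exp\Big(i\theta\operatorname{Re}\sum_{\tau_i\le R}\tau_i^{-z_j}\Big)\Big]\longrightarrow\mathbb E\Big[G\prod_{\tau_i\le R}J_0(\theta\tau_i^{-\gamma})\Big].$$
Letting $R\to\infty$ proves (14).

The subspace $L^2(\mathcal G)$ is weakly closed. So $\Pi(\theta)$ is $\mathcal G$-measurable for every $\theta$, and by continuity so is the function $\Pi$. Its smallest positive zero is $x_0\tau_1^\gamma$, where $x_0$ is the smallest positive zero of $J_0$. This determines $\tau_1$. Dividing out the corresponding factor and repeating determines every $\tau_i$. $\Box$
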